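\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\In}{\mathsf{U}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ham}{Ham}

\begin{document}

\title[Sharp Bounds on Safe Periodic Schedules]{Sharp Bounds on Safe Periodic Schedules for Contracting Stochastic Control Systems with Finitely Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic models whose states are the last $N$ inputs allow controllers to be synthesized without gridding the state space. With $M$ input values such a model has $M^N$ states, and it yields open-loop schedules made of a transient and a repeated period. We determine how far the bound $M^N$ on these schedules can be improved, for systems with finitely many inputs that are exponentially incrementally stable in some moment. Fix a safety specification that some schedule meets at the sampling instants. We prove that the shortest period $P(\ve)$ meeting it with tolerance $\ve$ satisfies
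$$\int_0^{1/\e}\frac{\log P(\ve)}{\ve\log^2(1/\ve)}\,d\ve<\infty .$$
Conversely, every monotone growth rate that passes this test is reached or exceeded by a scalar linear system with two inputs and a suitable compact safe set. The upper bound follows from a Kraft-type inequality with an optimal constant. The integral remains finite if a long-run average reward must be preserved up to a fixed loss. In contrast, for every $\theta<1$ there are examples in which the whole schedule, or the period under a liveness requirement, has length at least $M^{\theta N}$. The same integral test characterizes how slowly periodic orbits can approach the maximal ergodic average of a Lipschitz function on a full shift, which sharpens a theorem of Bressaud and Quas.
\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a continuous system by a finite one, solves the synthesis problem there, and carries the solution back with a guaranteed precision \cite{Tab09}. Two sizes matter in this process. The size of the symbolic model governs the cost of the design. The size of the controller governs what must be stored and executed afterwards.

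Approximately bisimilar models based on state-space grids are available for incrementally stable switched systems \cite{GPT10} and stochastic control systems \cite{ZMM14}. Le Corronc, Girard and Goessler \cite{CGG13} replaced the grid by the set of recent input sequences. This idea was extended to stochastic switched systems in \cite{ZAG15}, and to stochastic control systems by Zamani, Tkachev and Abate \cite{ZTA17}. For $M$ input values and a temporal horizon $N$, the model of \cite{ZTA17} is a shift register with $M^N$ states. It is deterministic, so a memoryless controller produces an eventually periodic schedule of total length at most $M^N$. In the road traffic example of \cite{ZTA17} the model has $3^{14}$ states, while the schedule has period $14$. This gap suggests a question: as the precision is refined, how much of the model can a schedule really need?

We answer it for systems with finitely many inputs that are exponentially incrementally stable in some moment. The specification is fixed, is imposed at the sampling instants, and is assumed to be met by some open-loop schedule. Let $\ve_N$ be the precision of the horizon $N$, which decays geometrically. Let $P(\ve)$ be the shortest period achievable with tolerance $\ve$.
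\begin{itemize}
\item For safety specifications, including bounded fairness constraints on the inputs, all horizons share a single budget (Theorem \ref{thm:upper}):
$$\sum_N\frac{1}{N(N+1)}\log^+\frac{P(\ve_N)}{\e N}\le\log M .$$
The constant $\log M$ is optimal (Theorem \ref{thm:constant}). A similar bound holds for schedules that nearly preserve an average reward.
\item The convergence of this series is the only obstruction to the growth of the period (Theorem \ref{thm:law}). For example, $\log P(\ve_N)\ge N/(\log N)^{1.01}$ can hold for all large $N$, whereas $\log P(\ve_N)\ge N/\log N$ cannot.
\item If the transient is counted, or if an event must recur infinitely often, then $M^N$ cannot be replaced in general by $M^{\theta N}$ for any fixed $\theta<1$ (Theorem \ref{thm:long}).
\end{itemize}
The lower bounds use a scalar linear system with specially constructed compact safe sets. The one in Theorem \ref{thm:law} also holds for a planar switched affine system with a convex safe set, and for a planar Lipschitz system with a box. We do not prove it for linear systems with a box. The upper bounds assert that short periods exist; they do not give a faster synthesis algorithm.

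The closest earlier result comes from ergodic optimization. Bressaud and Quas \cite{BQ07} proved that subshifts are approximated by periodic orbits at a superpolynomial rate, which in our setting corresponds to $\log P(\ve_N)=o(N)$. Our upper bound builds on their counting idea, and Corollary \ref{cor:ergodic} gives the exact criterion in their setting of maximizing measures.

\section{Stochastic Control Systems}

\subsection{Notation}
We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\R_0^+=[0,\infty)$. Logarithms are natural and $\log^+=\max\{\log,0\}$. On $\R^n$ we use the infinity norm and the associated point-to-set distance $\dist$.

Infinite sequences are indexed by $\N_0$. The \emph{$N$-window} of a sequence $u$ at position $t$ is the word $u_t\cdots u_{t+N-1}$. A word \emph{occurs} in $u$ if it is a window of $u$. For words $w$ and $z$ with $z$ nonempty, $wz^\omega$ stands for $wzzz\cdots$. We call $|z|$ its \emph{period} and $|w|+|z|$ its \emph{length}.

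The Shannon entropy of a finitely valued random variable $V$ is $\Ent(V)$. The mutual information of $V$ and $V'$ is $\Ent(V)+\Ent(V')-\Ent(V,V')$.

\subsection{Stochastic control systems}
Let $(B_t)$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

\begin{definition}
A stochastic control system $\Sigma$ with finitely many inputs is an equation
$$d\xi=f(\xi,\upsilon)\,dt+\sigma(\xi)\,dB_t$$
on $\R^n$. The input $\upsilon$ takes values in a set $\In$ with $M<\infty$ elements, and the maps $\sigma$ and $f(\cdot,a)$, $a\in\In$, are globally Lipschitz.
\end{definition}

Fix a sampling time $\tau>0$. A \emph{schedule} is a sequence $u\in\In^{\N_0}$, whose letter $u_k$ is applied on $[k\tau,(k+1)\tau)$. The solution starting at $x\in\R^n$ is denoted by $\xi_{xu}$, and the same notation is used for finite input words. For a fixed $q\ge1$, random vectors are compared in the metric $\dd(y,y')=(\EE\|y-y'\|^q)^{1/q}$.

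\section{Incremental Stability}

\begin{definition}\label{def:stab}
The system $\Sigma$ is \emph{contracting} if there are $C\ge1$ and $\lambda\in(0,1)$ such that
$$\dd\big(\xi_{xu}(k\tau),\xi_{x'u}(k\tau)\big)\le C\lambda^k\|x-x'\|$$
for all $x,x'\in\R^n$, all schedules $u$ and all $k\in\N_0$.
\end{definition}

This is the exponential form of the $\delta$-ISS-M$_q$ property of \cite{ZMM14}, restricted to equal inputs. It holds with $\lambda=\e^{-\kappa\tau/q}$ when $\Sigma$ has a $\delta$-ISS-M$_q$ Lyapunov function with decay rate $\kappa$ and linear comparison functions.

Fix an initial state $x_0\in\R^n$, and let $\eta>0$ bound $\dd(\xi_{x_0a}(\tau),x_0)$ for all $a\in\In$. The \emph{precision of the horizon $N$} is
\begin{equation}\label{eq:epsN}
\ve_N=\frac{2C\eta}{1-\lambda}\,\lambda^N .
\end{equation}
A \emph{cost} is a real function $c$ of a random vector with finite $q$th moment that depends only on its law and is $1$-Lipschitz for $\dd$.

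\begin{lemma}\label{lem:memory}
Let $\Sigma$ be contracting and let $c$ be a cost. For a schedule $u$ and $k\ge N$, put $v=u_{k-N}\cdots u_{k-1}$. Then
$$\big|c(\xi_{x_0u}(k\tau))-c(\xi_{x_0v}(N\tau))\big|\le\ve_N/2 .$$
\end{lemma}

We prove this in the Appendix. The random vector $\xi_{x_0v}(N\tau)$ is the output that \cite[Section 5.2]{ZTA17} attaches to the symbolic state $v$ when the source state is $x_0$. We use these outputs only through their laws.

\section{Specifications and Schedules}

\subsection{Scheduling problems}

\begin{definition}
A \emph{problem} consists of a contracting system $\Sigma$ with finitely many inputs, its sampling time, an initial state $x_0$, a cost $c$, and a finite set $\mathsf F$ of forbidden input words. For $\ve\ge0$, a schedule $u$ is \emph{$\ve$-admissible} if no word of $\mathsf F$ occurs in it and
$$c(\xi_{x_0u}(k\tau))\le\ve\qquad\text{for all }k\in\N_0 .$$
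A $0$-admissible schedule is called \emph{admissible}, and the problem is \emph{feasible} if one exists. We denote by $P(\ve)$ the least period, and by $L(\ve)$ the least length, of an $\ve$-admissible schedule of the form $wz^\omega$.
\end{definition}

For a set $W\subset\R^n$ and $\rho\ge0$, the cost
$$c(y)=\dd(y,W)-\rho,\qquad \dd(y,W)=\inf_{x\in W}\dd(y,x),$$
expresses the safety formula $\square\varphi_{W_\rho}$ of \cite{ZTA17}. Forbidden words express bounded fairness, such as a limit on consecutive red lights. We let $N_{\mathsf F}$ be the greatest length of a word of $\mathsf F$, with $N_{\mathsf F}=1$ if $\mathsf F$ is empty. Given a reward $r:\In\to[0,1]$, the \emph{throughput} of a schedule is
$$\bar r(u)=\limsup_{k\to\infty}\frac1k\sum_{t<k}r(u_t).$$

\subsection{Schedules obtained from the symbolic model}
The next lemma records the bound that the shift register provides.

\begin{lemma}\label{lem:follow}
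Let $u$ be admissible and let $N\ge N_{\mathsf F}$.
\begin{itemize}
\item[(i)] If a schedule $u'$ has the same first $N$ letters as $u$, and all its $N$-windows occur in $u$, then $u'$ is $\ve_N$-admissible.
\item[(ii)] $L(\ve_N)$ is at most the number of distinct $N$-windows of $u$. Hence $P(\ve_N)\le L(\ve_N)\le M^N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A forbidden word in $u'$ would lie in an $N$-window, and so would occur in $u$. Up to time $N\tau$ the two solutions coincide. For $k>N$, the last $N$ inputs of $u'$ before time $k\tau$ are also the last $N$ inputs of $u$ before some time $k'\tau$. Two applications of Lemma \ref{lem:memory} give
$$c(\xi_{x_0u'}(k\tau))\le c(\xi_{x_0u}(k'\tau))+\ve_N\le\ve_N.$$

(ii) If $u$ has $p$ distinct $N$-windows, then the windows at some positions $t_1<t_2\le p$ coincide. Put $w=u_0\cdots u_{t_1-1}$ and $z=u_{t_1}\cdots u_{t_2-1}$. The schedule $wz^\omega$ agrees with $u$ in its first $t_2+N$ letters, and each of its $N$-windows already appears at a position below $t_2$. So (i) applies.
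\end{proof}

\section{Periodic Schedules for Stochastic Control Systems}

\subsection{Main results: upper bounds}
We need two technical lemmas, both proved in the Appendix. The first finds short closed walks in a Markov chain whose consecutive states share little information. Its bounds do not depend on the number of states.

\begin{lemma}\label{lem:cycle}
Let $(V_i)$ be a stationary Markov chain on a finite set, and let $I$ be the mutual information of $V_1$ and $V_2$. Let $G$ be the directed graph whose edges are the values that $(V_1,V_2)$ takes with positive probability.
\begin{itemize}
\item[(i)] $G$ has a closed walk of positive length at most $\e^{1+I}$.
\item[(ii)] Let $r$ map the vertices to $[0,1]$ and let $\delta\in(0,1]$. Then $G$ has a closed walk of positive length at most $\e^{(I+4)/\delta}$ along which the average of $r$ is at least $\EE\, r(V_1)-\delta$.
\end{itemize}
\end{lemma}

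The second lemma applies the first at all horizons at once.

\begin{lemma}\label{lem:budget}
Let $u$ be a sequence over an alphabet with $M$ letters, and let $r$ be a reward. There are numbers $E_N\ge0$ with
\begin{equation}\label{eq:budget}
\sum_{N=1}^\infty\frac{E_N}{N(N+1)}\le\log M
\end{equation}
such that the following holds for every $N\in\N$.
\begin{itemize}
\item[(i)] There is a word $z$ with $|z|\le N\e^{1+E_N}$ such that all $(N+1)$-windows of $z^\omega$ occur in $u$.
\item[(ii)] For each $\delta\in(0,1]$ there is a word $z$ with $|z|\le N\e^{(E_N+4)/\delta}$ such that all $(N+1)$-windows of $z^\omega$ occur in $u$ and $\bar r(z^\omega)\ge\bar r(u)-\delta$.
\end{itemize}
\end{lemma}

Our first main result follows.

\begin{theorem}\label{thm:upper}
Every feasible problem with $M$ inputs satisfies
\begin{equation}\label{eq:kraft}
\sum_{N\ge N_{\mathsf F}}\frac{1}{N(N+1)}\log^+\frac{P(\ve_N)}{\e N}\le\log M,
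\end{equation}
and therefore
\begin{equation}\label{eq:integral}
\int_0^{1/\e}\frac{\log P(\ve)}{\ve\log^2(1/\ve)}\,d\ve<\infty .
\end{equation}
Moreover, fix an admissible schedule $u$, a reward $r$ and $\delta\in(0,1]$. Let $P_\delta(\ve)$ be the least period of an $\ve$-admissible schedule $wz^\omega$ with throughput at least $\bar r(u)-\delta$. Then
\begin{equation}\label{eq:kraft2}
\sum_{N\ge N_{\mathsf F}}\frac{1}{N(N+1)}\log^+\frac{P_\delta(\ve_N)}{N}\le\frac{4+\log M}{\delta},
\end{equation}
and \eqref{eq:integral} holds for $P_\delta$ as well.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:budget} to an admissible schedule $u$, and let $z$ be one of the resulting words for a horizon $N\ge N_{\mathsf F}$. The first $N$-window of $z^\omega$ occurs in $u$, say directly after the prefix $w$. Then $wz^\omega$ agrees with $u$ in its first $|w|+N$ letters, and its remaining $N$-windows are windows of $z^\omega$. By Lemma \ref{lem:follow}(i) it is $\ve_N$-admissible. Its throughput is that of $z^\omega$. Hence
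$$P(\ve_N)\le N\e^{1+E_N},\qquad P_\delta(\ve_N)\le N\e^{(E_N+4)/\delta},$$
and \eqref{eq:budget} gives \eqref{eq:kraft} and \eqref{eq:kraft2}.

The integral in \eqref{eq:integral} equals $\int_1^\infty t^{-2}\log P(\e^{-t})\,dt$. The function $t\mapsto P(\e^{-t})$ is finite and nondecreasing, and the numbers $\log(1/\ve_N)$ form an increasing arithmetic progression. So the integral converges because $\sum_N N^{-2}\log P(\ve_N)$ does. The same argument applies to $P_\delta$.
\end{proof}

A nonnegative nondecreasing function $\Phi$ satisfies $\Phi(t)/t\le\int_t^\infty\Phi(s)s^{-2}ds$. Thus \eqref{eq:integral} implies $P(\ve)=\ve^{-o(1)}$, although the symbolic model grows like a power of $1/\ve$.

\begin{remark}
The transient $w$ is needed only for safety during the first $N$ steps. By the proof of Lemma \ref{lem:follow}(i), the purely periodic schedule $z^\omega$ has cost at most $\ve_N$ from step $N$ on.
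\end{remark}

\begin{remark}
The forbidden words may be replaced by any deterministic safety automaton over the inputs. If it has $d$ states, apply Lemma \ref{lem:budget} to the sequence of pairs formed by the automaton state and the input. The conclusions hold with $\log(dM)$ in place of $\log M$.
\end{remark}

\subsection{Main results: lower bounds}\label{ssec:lower}
All the results of this subsection use the scalar system
\begin{equation}\label{eq:scalar}
d\xi=(-\xi+\upsilon)\,dt+\sigma_0\,dB_t,\qquad \In=\{0,\ldots,M-1\},\qquad x_0=-1,
\end{equation}
with $M\ge2$, $\sigma_0\ge0$, $q=2$ and $\tau>\log(M+1)$. It is contracting with $C=1$ and $\lambda=\e^{-\tau}$. Put $\chi=1-(M+1)\lambda>0$. With the convention $u_t=-1$ for $t<0$, the mean of $\xi_{x_0u}(k\tau)$ is
\begin{equation}\label{eq:digits}
\bar x_k(u)=(1-\lambda)\sum_{j\ge0}\lambda^ju_{k-1-j}.
\end{equation}

Given a schedule $u$, let $W(u)$ be the closure of $\{\bar x_k(u):k\in\N_0\}$. Let $\Pi(u)$ be the problem for \eqref{eq:scalar} with no forbidden words and with cost $\dd(\cdot,W(u))-\rho$, where $\rho=\sigma_0/\sqrt2$. For every schedule $u'$,
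\begin{equation}\label{eq:variance}
\dd\big(\xi_{x_0u'}(k\tau),W(u)\big)^2=\dist\big(\bar x_k(u'),W(u)\big)^2+\rho^2(1-\lambda^{2k}).
\end{equation}
In particular $u$ is admissible, so $\Pi(u)$ is feasible.

\begin{lemma}\label{lem:read}
Let $k\ge N\ge1$ and suppose that $\dist(\bar x_k(u'),W(u))<\chi\lambda^N$. If $k>N$, then $u'_{k-N-1}\cdots u'_{k-1}$ occurs in $u$. If $k=N$, then $u'$ and $u$ have the same first $N$ letters.
\end{lemma}

\begin{proof}
Two sums of the form \eqref{eq:digits} whose digits first differ at index $j$ are at least $(1-\lambda)\lambda^j-M\lambda^{j+1}=\chi\lambda^j$ apart. So there is $k'$ with $u'_{k-1-j}=u_{k'-1-j}$ for $0\le j\le N$. If $k>N$, none of these digits is $-1$, and they form a window of $u$. If $k=N$, only the digit with $j=N$ is $-1$, which forces $k'=N$.
\end{proof}

When $\sigma_0=0$ we take $\eta=(1-\lambda)M$, so that $\ve_N=2M\lambda^N$. Fix $N_0\in\N$ with $2M\lambda^{N_0}<\chi$; it does not depend on $u$. Lemma \ref{lem:read} then gives the following property.
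\begin{itemize}
\item[(R)] If $\sigma_0=0$ and $u'$ is $\ve_{N+N_0}$-admissible for $\Pi(u)$, then $u'$ has the same first $N$ letters as $u$, and all its $(N+1)$-windows occur in $u$.
\end{itemize}

Call a sequence \emph{$(N,p)$-rigid} if equal $N$-windows always lie at positions that are congruent modulo $p$.

\begin{lemma}\label{lem:phase}
If $u$ is $(N,p)$-rigid and all $(N+1)$-windows of $z^\omega$ occur in $u$, then $p$ divides $|z|$.
\end{lemma}

\begin{proof}
Label each $N$-window of $z^\omega$ by the residue modulo $p$ of its positions in $u$. Two consecutive $N$-windows of $z^\omega$ also appear consecutively in $u$, so the label increases by one at each step. After $|z|$ steps it returns to its initial value.
\end{proof}

\begin{lemma}\label{lem:toeplitz}
Let $g:\N\to\R_0^+$ be nondecreasing with $\sum_Ng(N)/N^2<\infty$. There is a binary sequence that, for every sufficiently large $N$, is $(N,p)$-rigid for some $p\ge\e^{g(N)}$.
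\end{lemma}

The construction, given in the Appendix, interleaves one counter for each dyadic scale. Together with Theorem \ref{thm:upper} it yields the second main result.

\begin{theorem}\label{thm:law}
For a nondecreasing function $\Phi:\R_0^+\to\R_0^+$, the following are equivalent.
\begin{itemize}
\item[(a)] $\int_1^\infty\Phi(t)\,t^{-2}dt<\infty$.
\item[(b)] Some feasible problem has $\log P(\ve)\ge\Phi(\log(1/\ve))$ for all sufficiently small $\ve>0$.
\end{itemize}
If (a) holds, the problem in (b) can be taken of the form $\Pi(u)$, with $M=2$ and any prescribed $\tau>\log3$ and $\sigma_0\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:integral}, (b) implies (a). Assume (a). The function $g(N)=\Phi(3\tau(N+1))$ satisfies the hypothesis of Lemma \ref{lem:toeplitz}; let $u$ be the resulting sequence. For small $\ve$ put $N=\lfloor\log(1/\ve)/(3\tau)\rfloor$, so that $\lambda^{2N}\ge\ve^{2/3}$. If $u'=wz^\omega$ is $\ve$-admissible for $\Pi(u)$, then \eqref{eq:variance} gives
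\begin{equation}\label{eq:sqrt}
\limsup_{k\to\infty}\dist\big(\bar x_k(u'),W(u)\big)^2\le K\ve,
\end{equation}
with $K=2\rho+1$. For small $\ve$ we have $K\ve<\chi^2\lambda^{2N}$. By Lemma \ref{lem:read}, all $(N+1)$-windows of $z^\omega$ then occur in $u$. Lemma \ref{lem:phase} gives $\log|z|\ge g(N)\ge\Phi(\log(1/\ve))$.
\end{proof}

\begin{theorem}\label{thm:constant}
For each $M\ge2$, the supremum of the left-hand side of \eqref{eq:kraft} over all feasible problems with $M$ inputs is $\log M$.
\end{theorem}

\begin{proof}
Take $\sigma_0=0$, and let $u$ repeat a de Bruijn cycle of order $m$, that is, a cyclic word of length $M^m$ containing each word of length $m$ exactly once \cite{dB46}. Then $u$ is $(m,M^m)$-rigid. By (R) and Lemma \ref{lem:phase}, the problem $\Pi(u)$ has $P(\ve_N)\ge M^m$ for all $N\ge m+N_0$. The left-hand side of \eqref{eq:kraft} is therefore at least
$$\frac{m\log M}{m+N_0}-\sum_{N\ge m+N_0}\frac{\log(\e N)}{N(N+1)},$$
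which tends to $\log M$ as $m\to\infty$.
\end{proof}

The next theorem shows that the improvement over $M^N$ extends neither to the transient nor to liveness requirements.

\begin{theorem}\label{thm:long}
Consider \eqref{eq:scalar} with $\sigma_0=0$, and let $\theta\in(0,1)$.
\begin{itemize}
\item[(i)] There is a schedule $u$ such that $\Pi(u)$ has $L(\ve_N)\ge M^{\theta N}$ for all large $N$.
\item[(ii)] There are a word $v$ and a schedule $u^*$ containing $v$ infinitely often with the following property. For all large $N$, every schedule $wz^\omega$ that is $\ve_N$-admissible for $\Pi(u^*)$ and contains $v$ infinitely often has $|z|\ge M^{\theta N}$.
\end{itemize}
\end{theorem}

The proof is deferred to the Appendix.

\begin{remark}
The restriction $\theta<1$ in (i) is necessary. Let $u$ be admissible for any problem with $M\ge2$. If some word of length $\ell$ does not occur in $u$, then Lemma \ref{lem:follow}(ii) gives $L(\ve_N)\le(M^\ell-1)^{\lceil N/\ell\rceil}$. If every word occurs, then Lemma \ref{lem:follow}(i) gives $L(\ve_N)\le N+1$.
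\end{remark}

\begin{remark}
Part (i) also limits symbolic models of other kinds. Let $\sigma_0=0$ and $\ve<\chi$. Suppose that a finite system with real outputs is $\ve/2$-approximately simulated, in the sense of \cite{Tab09}, by the sampled system started at $x_0$. Suppose also that it has an infinite run whose outputs stay within $\ve/2$ of $W(u)$. Closing this run at its first repeated state gives an eventually periodic run, and the matching concrete schedule is $\ve$-admissible. Concrete states matched to the same symbolic state are less than $\chi$ apart, so they have the same leading digit in \eqref{eq:digits}. The schedule is thus eventually periodic, and the finite system has at least $L(\ve)$ states.
\end{remark}

\subsection{Relationship with existing results in the literature}
The constructions of \cite{CGG13,ZAG15,ZTA17} bound the size of the model, which must serve every specification. Lower bounds on the size of abstractions of autonomous deterministic systems appear in \cite{DG25}. Wojtczak \cite{Woj13} obtains short safe periodic schedules for decoupled linear multi-mode systems with freely chosen dwell times. Our bounds concern one specification and a fixed sampling time.

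Bressaud and Quas \cite{BQ07} use the fact that a shift of finite type, defined by a graph with $m$ vertices and having entropy $h$, has a periodic point of period at most $1+m\e^{1-h}$. The underlying observation is that, in a graph without short cycles, a short path is determined by its set of vertices. Lemma \ref{lem:cycle}(i) is an entropy version of their argument. The numbers $E_N$ are the excess entropies of the Markov approximations of a stationary process; see \cite{CF03}. Lemma \ref{lem:toeplitz} uses the Toeplitz method of filling residue classes successively \cite{JK69}. To our knowledge, the summation over horizons, the matching construction and the version with rewards have not appeared before.

The motivation of \cite{BQ07} was a question of Yuan and Hunt \cite{YH99} on how fast periodic orbits approach an optimal ergodic average. Let $T$ be the shift on $\In^{\N_0}$, with $M\ge2$ and the metric $2^{-\min\{j:u_j\ne u'_j\}}$. For a Lipschitz function $F$, let $\beta(F)$ be the maximum of its integral over $T$-invariant probability measures. Let $p_F(\ve)$ be the least period of a periodic orbit on which the average of $F$ is at least $\beta(F)-\ve$.

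The theorem of \cite{BQ07} gives $p_F(\ve)=\ve^{-o(1)}$. Examples of slow convergence appear in \cite{BQ07,CM08}; in the latter, the error decays more slowly than a stretched exponential of the period. For typical $F$ the maximum is attained on a periodic orbit \cite{Con16}; see \cite{HJXZ26} for recent work on other shift spaces. The following corollary settles the worst case. It uses the Ma\~n\'e lemma \cite{Sav99,Jen19}: for every Lipschitz $F$ on the full shift there is a Lipschitz $h$ such that $F\le\beta(F)+h\circ T-h$.

\begin{corollary}\label{cor:ergodic}
Let $\Phi:\R_0^+\to\R_0^+$ be nondecreasing. There is a Lipschitz $F$ on the full shift with $\log p_F(\ve)\ge\Phi(\log(1/\ve))$ for all sufficiently small $\ve$ if and only if $\int_1^\infty\Phi(t)\,t^{-2}dt<\infty$.
\end{corollary}

\begin{proof}
Given $F$, the function $D=\beta(F)+h\circ T-h-F$ is nonnegative and $K$-Lipschitz for some $K>0$. It vanishes on the support of a maximizing measure. Apply Lemma \ref{lem:budget}(i) to a point $u$ of this support. Every point of the orbit of $z^\omega$ is within $2^{-N}$ of the support, so the average of $D$ on the orbit is at most $K2^{-N}$. Hence $p_F(K2^{-N})\le N\e^{1+E_N}$, and the integral condition follows as in Theorem \ref{thm:upper}.

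Conversely, apply Lemma \ref{lem:toeplitz} with $g(N)=\Phi(2N+2)$. Let $X$ be the orbit closure of the resulting sequence $u$, and let $F$ be minus the distance to $X$. Then $\beta(F)=0$. An orbit of period $p$ with average at least $-\ve$ lies within $p\ve$ of $X$. If $p\ge\ve^{-1/2}$, the desired bound holds for small $\ve$, because $\Phi(t)=o(t)$. Otherwise $p\ve<2^{-N}$ for $N=\lfloor\frac12\log(1/\ve)\rfloor$, so all $(N+1)$-windows of the orbit occur in $u$. Lemma \ref{lem:phase} then gives $\log p\ge g(N)\ge\Phi(\log(1/\ve))$.
\end{proof}

Taking $\Phi(t)=t/(\log t)^a$ for large $t$ locates the threshold. For every Lipschitz $F$, the error of the best orbit of period at most $p$ is at most $p^{-\log\log p}$ for infinitely many $p$. For every $a>1$, there is a Lipschitz $F$ whose error exceeds $p^{-(\log\log p)^a}$ for all large $p$.

\section{Examples}

We show that the lower bound of Theorem \ref{thm:law} does not require a disconnected safe set. Let $M=2$, let $u$ be the sequence from its proof, and put $W=W(u)\subset[-1,1]$. That proof uses the problem only through \eqref{eq:sqrt}, and any constant $K$ will do. In both examples below the diffusion is zero, the cost is the distance to the safe set, and $u$ is admissible.

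\emph{A switched affine system with a convex safe set.} Consider
$$\dot\xi_1=-\xi_1+\upsilon,\qquad\dot\xi_2=-2\xi_2+2\upsilon\xi_1,\qquad x_0=(-1,1).$$
Variation of constants shows that this system is contracting with $C=3$ and $\lambda=\e^{-\tau}$. Its solutions from $x_0$ satisfy $\xi_2=\xi_1^2$ and $|\xi_1|\le1$. Let the safe set be the convex hull of $\{(y,y^2):y\in W\}$. For $|x|\le1$, the affine function $(a,b)\mapsto b-2xa+x^2$ is $3$-Lipschitz and vanishes at $(x,x^2)$. On the safe set it is at least $\dist(x,W)^2$. Hence \eqref{eq:sqrt} holds with $K=3$. Only the safe set depends on $\Phi$.

\emph{A Lipschitz system with a box.} Let $h$ vanish on $W$ and outside $(-2,2)$. On each remaining maximal open interval $(a,b)$, put
$$h(x)=\frac{(x-a)^2(b-x)^2}{(b-a)^2}.$$
Then $h$ has compact support and a Lipschitz derivative. For $|x|\le1$ it satisfies $h(x)\ge\frac14\min\{1,\dist(x,W)\}^2$. The system
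$$\dot\xi_1=-\xi_1+\upsilon,\qquad\dot\xi_2=-\xi_2+h(\xi_1)+h'(\xi_1)(\upsilon-\xi_1),\qquad x_0=(-1,0),$$
has a globally Lipschitz drift. The bi-Lipschitz substitution $\zeta=\xi_2-h(\xi_1)$ gives $\dot\zeta=-\zeta$. So the system is contracting, and $\xi_2=h(\xi_1)$ along solutions from $x_0$. For the safe set $[-1,1]\times[-1,0]$, inequality \eqref{eq:sqrt} holds with $K=4$ whenever $\ve<1/4$.

The traffic model of \cite[Section 6]{ZTA17} has three inputs and a quadratic Lyapunov function. Its limit on consecutive red lights is a set of forbidden words, and its preference for two green lights is a reward. Theorem \ref{thm:upper} therefore applies to it for every safety margin $\rho$ at which the problem is feasible. The theorem constrains the periods across all horizons; it does not predict the particular period $14$ found there.

\section{Conclusions}
For contracting stochastic control systems with finitely many inputs, the size $M^N$ of the input-sequence model has the right worst-case exponent for whole schedules and for liveness requirements. For a fixed feasible safety specification the period is asymptotically much shorter, and an integral test describes exactly which growth rates can be forced.

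We leave open the worst-case period for linear time-invariant systems with a box as safe set, and the corresponding law for infinite input sets. It would also be useful to know when a short period can be found without exploring the whole model.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Let $\xi^{(j)}$ be the solution that starts from $x_0$ at time $j\tau$ and is driven from then on by the same inputs and Brownian motion as $\xi^{(0)}=\xi_{x_0u}$. At time $(j+1)\tau$, the processes $\xi^{(j)}$ and $\xi^{(j+1)}$ are at $\dd$-distance at most $\eta$. Condition on $\mathcal F_{(j+1)\tau}$ and use the Markov property of this pair. Definition \ref{def:stab} gives, for $j<k$,
$$\dd\big(\xi^{(j)}(k\tau),\xi^{(j+1)}(k\tau)\big)\le C\eta\lambda^{k-j-1}.$$
Summing over $0\le j<k-N$ and using \eqref{eq:epsN}, we get $\dd(\xi^{(0)}(k\tau),\xi^{(k-N)}(k\tau))\le\ve_N/2$. Since $\xi^{(k-N)}(k\tau)$ has the law of $\xi_{x_0v}(N\tau)$, the claim follows.
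\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
We use the elementary bound
\begin{equation}\label{eq:fact}
\ell!\ge\big((\ell+1)/\e\big)^\ell,
\end{equation}
which follows from $(\ell+1)^\ell/\ell!=\prod_{k\le\ell}(1+1/k)^k$.

Fix $\ell\in\N$. Let $\pi$ be a uniform random permutation of $\{1,\ldots,\ell\}$, independent of the chain, and define $Z=(Z_1,\ldots,Z_\ell)$ by $Z_{\pi(k)}=V_k$. Each $Z_i$ has the law of $V_1$, so $\Ent(Z)\le\ell\Ent(V_1)$. By independence and the Markov property,
$$\Ent(Z,\pi)=\Ent(V_1,\ldots,V_\ell)+\log\ell!=\ell\Ent(V_1)-(\ell-1)I+\log\ell! .$$
Let $G_Z$ be the directed graph on $\{1,\ldots,\ell\}$ with an edge $i\to j$ whenever $Z_i\to Z_j$ is an edge of $G$. Let $\Ham(G_Z)$ be its number of directed Hamiltonian paths. Almost surely $\pi(1),\ldots,\pi(\ell)$ is such a path. Therefore
\begin{equation}\label{eq:ham}
\EE\log\Ham(G_Z)\ge\Ent(\pi\mid Z)\ge\log\ell!-\ell I .
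\end{equation}
Every simple cycle of $G_Z$, including a loop, gives a closed walk of $G$ of length at most $\ell$.

(i) Take $\ell=\lfloor\e^{1+I}\rfloor$ and suppose that $G$ has no closed walk of positive length at most $\ell$. Then $G_Z$ is acyclic, so it has at most one Hamiltonian path. By \eqref{eq:ham} and \eqref{eq:fact} we get $\ell+1\le\e^{1+I}$, a contradiction.

(ii) Put $\vartheta=\EE\,r(V_1)-\delta$. If $\vartheta<0$, the walk from (i) suffices, so assume $\vartheta\in[0,1]$. Take $\ell=\lfloor\e^{(I+4)/\delta}\rfloor$, and suppose that every closed walk of positive length at most $\ell$ has average reward below $\vartheta$.

Fix a value of $Z$ of positive probability. Give the vertex $i$ the weight $a_i=r(Z_i)-\vartheta\in[-1,1]$, and let $S=\sum_ia_i$. Every cycle of $G_Z$ has negative weight. Define the weight of a walk as the sum of the weights of its vertices, omitting the last one. Let $\psi(j)$ be the largest weight of a walk ending at $j$, the one-vertex walk included. The maximum is attained on a path without repeated vertices. Hence $0\le\psi\le\ell-1$, and
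\begin{equation}\label{eq:potential}
\psi(j)\ge\psi(i)+a_i\ge\psi(i)-1\qquad\text{for every edge }i\to j .
\end{equation}

Call $\lfloor\psi(j)\rfloor$ the \emph{level} of $j$, and let $\Lambda$ be the largest level. A Hamiltonian path exists and has weight at least $S-1$, so $\Lambda\ge S-2$. Every initial part of a maximizing walk is again maximizing. Along such a walk $\psi$ therefore starts at $0$ and increases by at most $1$ per step. So each level $l\in\{0,\ldots,\Lambda\}$ contains $n_l\ge1$ vertices.

We now count Hamiltonian paths by their level sequences $l_1,\ldots,l_\ell$. By \eqref{eq:potential}, $l_{k+1}\ge l_k-1$. The numbers $l_k+2k$ thus increase strictly and lie in $\{1,\ldots,3\ell\}$. This leaves at most $\binom{3\ell}{\ell}\le(27/4)^\ell\le\e^{2\ell}$ level sequences. Each of them comes from at most $\prod_ln_l!$ paths. Since $m!\,m'!\le(m+m'-1)!$ for $m,m'\ge1$, this product is at most $(\ell-\Lambda)!$.

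Put $y=\log((\ell+1)/\e)$, so that $0\le y\le\ell/2$. The quotient $\ell!/(\ell-\Lambda)!$ is the product of the $\Lambda$ largest factors of $\ell!$. It is therefore at least $(\ell!)^{\Lambda/\ell}\ge\e^{\Lambda y}$, by \eqref{eq:fact}. We conclude that
$$\log\Ham(G_Z)\le2\ell+\log\ell!-(S-2)y .$$
Take expectations, use $\EE S=\delta\ell$, and compare with \eqref{eq:ham}. This gives
$$\delta\ell y\le\ell(I+2)+2y\le\ell(I+3).$$
Hence $\log(\ell+1)\le1+(I+3)/\delta\le(I+4)/\delta$, contradicting the choice of $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
By a diagonal argument, choose prefixes of $u$ of increasing length along which the average reward tends to $\bar r(u)$ and the frequency of every word converges. The limiting frequencies define a stationary process $(Y_t)$ with $\EE\,r(Y_1)=\bar r(u)$. Every word of positive probability occurs in $u$. Put
$$\Ent_N=\Ent(Y_1,\ldots,Y_N),\qquad E_N=(N+1)\Ent_N-N\Ent_{N+1}.$$
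Then
$$\frac{E_N}{N(N+1)}=\frac{\Ent_N}{N}-\frac{\Ent_{N+1}}{N+1},$$
so every partial sum in \eqref{eq:budget} is at most $\Ent_1\le\log M$.

Fix $N$. Let $(Y'_t)$ be the stationary Markov process of order $N$ whose blocks of length $N+1$ have the same law as those of $(Y_t)$. The consecutive blocks $V_i=(Y'_{(i-1)N+1},\ldots,Y'_{iN})$ form a stationary Markov chain. By the chain rule,
$$\Ent(V_1,V_2)=\Ent_N+N(\Ent_{N+1}-\Ent_N).$$
The mutual information of $V_1$ and $V_2$ is therefore $2\Ent_N-\Ent(V_1,V_2)=E_N$. In particular $E_N\ge0$.

Apply Lemma \ref{lem:cycle} to this chain, taking the reward of a block to be the average reward of its letters. Let $z$ be the concatenation of the blocks along the resulting closed walk. The bounds on $|z|$ and on the throughput follow at once. Each $(N+1)$-window of $z^\omega$ lies within two consecutive blocks, and this pair of blocks has positive probability for $(Y'_t)$. So the window has positive probability for $(Y_t)$, and it occurs in $u$.
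\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:toeplitz}]
Put $b_k=1+\lceil g(2^{k+2})/\log2\rceil$. By monotonicity,
$$\sum_{2^k\le N<2^{k+1}}\frac{g(N)}{N^2}\ge\frac{g(2^k)}{2^{k+2}},$$
so $\sum_kb_k2^{-k}<\infty$. Choose $k_0\ge3$ with $\sum_{k\ge k_0}b_k2^{-k}\le1/4$.

Set $u_t=1$ when $t$ is congruent to $0$, $1$ or $2$ modulo $2^{k_0}$. Set $u_t=0$ for all other odd $t$. However the remaining positions are filled, the word $111$ occurs exactly at the multiples of $2^{k_0}$. The remaining positions form a union of residue classes modulo $2^{k_0}$, of density at least $1/4$.

For $k=k_0,k_0+1,\ldots$ in turn, reserve $b_k$ residue classes modulo $2^k$ among the positions not yet used. This is possible, because those positions form a union of classes modulo $2^k$ whose density is at least
$$\frac14-\sum_{k_0\le j<k}b_j2^{-j}\ge b_k2^{-k}.$$
In the block $[i2^k,(i+1)2^k)$, write the $b_k$ binary digits of $i\bmod2^{b_k}$ in the positions reserved at step $k$. Put $0$ in any position that is never reserved.

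We claim that, for $k\ge k_0$, the content of the $2^{k+1}$-window at position $t$ determines $t$ modulo $2^{k+b_k}$. It first determines $t$ modulo $2^k$. For $k=k_0$ this follows by locating $111$. For $k>k_0$ it follows from the claim for $k-1$, since $b_{k-1}\ge1$. So we know the offset $d\in[0,2^k)$ for which $t+d=i2^k$ with $i$ an integer. The window contains the whole block starting at $t+d$, which reveals $i$ modulo $2^{b_k}$. This determines $t=i2^k-d$ modulo $2^{k+b_k}$ and proves the claim.

For $2^{k+1}\le N<2^{k+2}$ with $k\ge k_0$, the sequence is thus $(N,2^{k+b_k})$-rigid, and $2^{b_k}\ge\e^{g(2^{k+2})}\ge\e^{g(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
\emph{Step 1: a code of rate close to one.} For $\nu\ge2$ consider the codewords
$$1^\nu\,0\,d_1\,0\,d_2\,0\cdots d_\nu\,0,\qquad d_1,\ldots,d_\nu\in\In^{\nu-1}.$$
They have length $s=\nu^2+\nu+1$, and there are $M^{\nu(\nu-1)}$ of them. In a concatenation of codewords, $1^\nu$ occurs only at the beginning of a codeword. Choose $\nu$ large and an integer $Q\ge2$ such that
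\begin{equation}\label{eq:rate}
2Q+5\le M^{\nu(\nu-1)},\qquad Q^{1/s}>M^\theta .
\end{equation}
We work with an alphabet of $2Q+5$ \emph{symbols}. It consists of the digits $0,\ldots,Q-1$, two delimiters $\sharp$ and $\flat$, a marked copy of each of these, and one further symbol $\star$. Assign distinct codewords to the symbols.

Suppose that $u$ encodes a symbol sequence $y$, that $N\ge2s$, and that all $(N+1)$-windows of a sequence $u'$ occur in $u$. Then $1^\nu$ occurs in $u'$. Each occurrence begins a codeword and is followed by another occurrence $s$ letters later. So, from the first occurrence on, $u'$ encodes a symbol sequence $y'$. All windows of $y'$ of length at most $N/s$ occur in $y$.

\emph{Step 2: a sequence with many unique windows.} We use a variant of Champernowne's sequence. The \emph{header} of $m\in\N$ is its base-$Q$ numeral enclosed between $\sharp$ and $\flat$. Its length $h_m\ge3$ is nondecreasing and is $O(\log(m+1))$. For $0\le j<Q^m$, the \emph{record} $R_{m,j}$ is the header of $m$ followed by the $m$ base-$Q$ digits of $j$, most significant first. Let $y$ be the concatenation of all records in the lexicographic order of $(m,j)$. Put $n_m=m+2h_m$. We claim the following.
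\begin{itemize}
\item[(U)] Each $n_m$-window of $y$ at a position $t\le Q^m$ occurs in $y$ only once.
\end{itemize}

The last record with header $m$ starts at a position at least $4(Q^m-1)>Q^m$. So the first record that starts inside the window is some $R_{m',j}$ with $m'\le m$, and it starts at an offset below $m+h_m$. The window contains its whole header, preceded by $a$ symbols and followed by $b$ symbols, where $b\ge1$ and $a+b\ge m'$.

The header determines $m'$. If $b\ge m'$, the window displays $j$. Otherwise it displays the leading $b$ digits of $j$, and the $m'-b$ symbols before the header represent $(j-1)\bmod Q^{m'-b}$. This is also true for $j=0$, because the previous record then ends in $m'-1$ digits equal to $Q-1$. In either case $j$ is determined. The same decoding applies to any other occurrence of the window, which proves (U).

For large $N$, let $m$ be the largest integer with $n_m+\sqrt m+3\le N/s$. Then $m=N/s-O(\sqrt N)$. By \eqref{eq:rate}, for all large $N$ we have $m\ge4$ and
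\begin{equation}\label{eq:Qm}
Q^m\ge M^{\theta(N+N_0)} .
\end{equation}

\emph{Step 3: proof of (i).} Let $u$ encode $y$, and let $u'=wz^\omega$ be $\ve_{N+N_0}$-admissible for $\Pi(u)$. By (R) and Step 1, $u'$ encodes a sequence $y'$ that begins with the first $n_m$ symbols of $y$ and whose $(n_m+1)$-windows all occur in $y$. By (U) and induction on $t$, the $n_m$-windows of $y'$ and $y$ agree at all positions $t\le Q^m$. These windows are pairwise distinct. So $u'$ has more than $Q^m$ distinct windows of length $sn_m$. A sequence $wz^\omega$ has at most $|w|+|z|$ distinct windows of any given length, and (i) follows from \eqref{eq:Qm}.

\emph{Step 4: proof of (ii).} Let $X_i$ be the prefix of $y$ of length $Q^{i^2}$, with every $i$th symbol marked. Let $u^*$ encode
$$y^*=\star\,X_1\star X_2\star X_3\cdots,$$
and let $v$ be the codeword of $\star$. Suppose that $wz^\omega$ is $\ve_{N+N_0}$-admissible for $\Pi(u^*)$, contains $v$ infinitely often, and has $|z|\le Q^m$. By (R) and Step 1, a tail of $z^\omega$ encodes a sequence $y'$ whose windows of length at most $n_m+\sqrt m+3$ all occur in $y^*$. The symbol $\star$ occurs infinitely often in $y'$. Each segment $X$ between two consecutive stars has $|X|<Q^m$.

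We claim that every such segment equals some $X_i$, where necessarily $i<\sqrt m$. If $|X|\le n_m$, this holds because $\star X\star$ occurs in $y^*$. Suppose that $|X|>n_m$. The first $n_m$ symbols of $X$ follow a star, so up to marks they begin $y$. Up to marks, all $(n_m+1)$-windows of $X$ occur in $y$. By (U), the segment $X$ is therefore a prefix of $y$ up to marks.

The last $n_m$ symbols of $X$ precede a star, so they end some $X_i$, marks included. By (U) we have $|X_i|=|X|$. Hence $i<\sqrt m$ and $2i\le n_m$. Each $n_m$-window of $X_i$ then contains two consecutive marks at distance $i$, so it occurs in no other $X_{i'}$. By (U), it occurs only once in $y^*$. Extending the last window of $X$ to the left, one symbol at a time, now gives $X=X_i$. This proves the claim.

In the first case the word $\star X\star$ occurs only once in $y^*$. In the second case the same is true of the last $n_m$ symbols of $X$ followed by $\star$. Extend this word in $y'$ by the next $i+1$ symbols. The result has length at most $n_m+\sqrt m+3$, so it occurs in $y^*$. Thus the next segment begins with the first $i+1$ symbols of $X_{i+1}$. Its first mark is on its $(i+1)$th symbol, so by the claim it equals $X_{i+1}$.

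The indices of the segments therefore increase without bound, which contradicts $i<\sqrt m$. Hence $|z|>Q^m$, and (ii) follows from \eqref{eq:Qm}.
\end{proof}

\end{document}
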